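# Exact semidefinite relaxations for polynomial optimization without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sums of squares relaxations of polynomial optimization problems can be made exact by adding first-order optimality conditions. The known constructions either restrict the singularities of the constraints or decompose them symbolically in advance. We remove both requirements by means of the complementary approximate KKT (CAKKT) condition. We add polynomial identities in which the Lagrange multipliers occur only through the CAKKT residuals. The simplest of them come from a linearization that Andreani, Ramos and Secchin introduced for inexact restoration methods. This leads to three explicit hierarchies of semidefinite programs, none of which needs a constraint qualification or compactness. The first is exact at a finite order whenever the problem has a global minimizer. Under the same hypothesis, the second is exact at order $(2n+3)\delta^n$ and yields global minimizers. Here $n$ is the number of variables and $\delta$ exceeds the sum of the degrees of the data by at most two. The third is exact at a finite order for every polynomial problem, even if its infimum is unattained or infinite. We bound the order only for the second hierarchy. An example shows that equations derived from the Fritz John or approximate gradient projection conditions cannot give these results.

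**Keywords:** polynomial optimization, sequential optimality conditions, sums of squares, finite convergence

## 1 Introduction

Our subject is the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

where $f$, $h=(h_1,\dots,h_m)$ and $g=(g_1,\dots,g_p)$ are real polynomials in $n$ variables. We write $\Omega$ for its feasible set and $f^*\in[-\infty,+\infty]$ for its infimum.

Without a constraint qualification (CQ), a minimizer need not satisfy the Karush-Kuhn-Tucker (KKT) conditions. It does satisfy sequential optimality conditions, such as the *approximate gradient projection* (AGP) condition [19] and the stronger *complementary approximate KKT* (CAKKT) condition [1]. Andreani, Ramos and Secchin [2] expressed CAKKT through a new linearization of the constraints and built an inexact restoration method on it. They also examined a problem in which every feasible point is AGP but only two are CAKKT. For convex problems CAKKT implies global optimality [1]. We ask how much global information it carries in the nonconvex case, and show that it is enough to certify the optimal value of every polynomial problem.

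The standard tool for such certificates is the hierarchy of semidefinite programs (SDPs) of Lasserre and Parrilo [13, 25]. Under an Archimedean hypothesis, it is exact at a finite order if the linear independence CQ, strict complementarity and second-order sufficiency hold at every minimizer [22]. Explicit orders under these hypotheses were obtained recently [27]. In general the hierarchy need not be exact at any order [29], and even when it is, the order cannot be bounded in terms of degrees and dimension alone [10].

Adding optimality conditions helps. This was first done for unconstrained problems [24], and then for problems whose minimum is attained at a KKT point [6]. Nie's Jacobian and multiplier-expression relaxations are exact when the minimum is attained and the constraints are nonsingular over $\mathbb C$ [21, 23]. Later work allows finitely many singular points [8], or finitely many objective values on the singular set [17]. The closest result to ours is that of Mai and Magron [18]. They obtain exact SDPs for attained minima on singular varieties, after a symbolic stage that decomposes the variety and its singular loci.

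Our approach keeps the multipliers, although they may diverge, but lets them enter a certificate only through the quantities that CAKKT drives to zero. The admissible terms of bounded degree form a linear space, so they can be placed directly in an SDP. We prove the following.

1. If (NLP) has a global minimizer, the resulting hierarchy is exact at a finite order (Theorem 5.5).
2. Under the same hypothesis, a regularized hierarchy is exact at order $(2n+3)\delta^n$, with $\delta$ as in (5), whatever the coefficients are. Its dual solutions give global minimizers, even if there are infinitely many (Theorem 5.7).
3. A third hierarchy is exact at a finite order with no hypothesis on the problem (Theorem 5.9).

We know of no earlier hierarchy that is exact for arbitrary singular constraints without symbolic preprocessing. We also obtain certificates of infeasibility of singly exponential degree for all polynomial systems (Corollary 5.8). For the classical Positivstellensatz, which has no CAKKT terms, the bound in [16] is a tower of five exponentials.

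Several ingredients are borrowed. The closure of the family of normal spaces to the linearization (2) is a classical object in the theory of $\mathcal D$-modules, and the part of it on which complementarity holds is known to be Lagrangian [5, 12]. Lemma 5.2 and the qualitative part of Lemma 5.3 are variants of that fact, for which we give direct proofs. The passage from finitely many critical values to finite convergence follows [21, 24], and the treatment of finite sets follows [14, 26]. Perturbation by ordered infinitesimals comes from the critical point method [3, 28]. That method already solves (NLP) symbolically in singly exponential time. Our results concern convex relaxations and certificates, and do not improve that running time.

Section 2 fixes notation and recalls known results. In Section 3 we turn CAKKT into polynomial equations. Section 4 defines the relaxations, Section 5 proves their exactness, and Section 6 concludes.

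## 2 Preliminaries and notation

We write $\mathbb R[x]_k$ for the polynomials of degree at most $k$, and $\langle\cdot\rangle$ for a generated ideal. All constraints are collected in $c=(h,g)=(c_1,\dots,c_q)$, where $q=m+p$. Without loss of generality, no $c_i$ is constant. The matrix $\nabla c$ has columns $\nabla c_i$, and $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$. The *CAKKT residual* is the polynomial vector

$$R_f(x,\lambda):=\big(\lambda_1c_1(x),\dots,\lambda_qc_q(x),\ \nabla f(x)+\nabla c(x)\lambda\big)\in\mathbb R^{q+n}. \tag{1}$$

### 2.1 Review of sequential optimality conditions

**Definition 2.1.** A point $\bar x\in\Omega$ is a *CAKKT point* if there are $x^l\to\bar x$ and $\lambda^l\in\mathbb R^m\times\mathbb R^p_+$ such that $R_f(x^l,\lambda^l)\to0$.

**Theorem 2.1** ([1])**.** *Every local minimizer of* (NLP) *is a CAKKT point.*

Suppose for the moment that there are only equality constraints. Then $\bar x\in\Omega$ is an AGP point if, along some $x^l\to\bar x$, the projection of $-\nabla f(x^l)$ onto $\{d\mid\nabla c(x^l)^Td=0\}$ tends to zero. By [2, Theorem 3.1], CAKKT is obtained in the same way by projecting $(0,-\nabla f)$ onto

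$$\mathbb L^+(x):=\{(s,d)\in\mathbb R^q\times\mathbb R^n\mid s_ic_i(x)+\nabla c_i(x)^Td=0\ \text{ for all } i\}. \tag{2}$$

Inequalities are linearized differently in [2]. Here we use the rows (2) for all constraints.

### 2.2 Review of sums of squares relaxations

Let $\mathcal Q_k$ be the cone of finite sums of terms

$$w^2G\quad(2\deg w+\deg G\le k)\qquad\text{and}\qquad\tau h_i\quad(\deg\tau+\deg h_i\le k),$$

where $w,\tau\in\mathbb R[x]$ and $G\in\{1,-g_1,\dots,-g_p\}$. The cone $\mathcal T_k$ is defined in the same way, with $G$ ranging over all products of distinct factors $-g_j$, including the empty product. Put $\mathcal T=\bigcup_k\mathcal T_k$. All these polynomials are nonnegative on $\Omega$.

The classical relaxation of order $k$ maximizes $\gamma$ subject to $f-\gamma\in\mathcal Q_k$, or to $f-\gamma\in\mathcal T_k$. It is an SDP. Note that our orders count degrees and not half-degrees.

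**Theorem 2.2** (Krivine-Stengle, see [4, Theorem 4.4.2])**.** *If $u\in\mathbb R[x]$ has no zero in $\Omega$, then $-1\in\mathcal T+\langle u\rangle$.*

We will repeatedly use the identity

$$u=\Big(\frac{u+1}{2}\Big)^2-\Big(\frac{u-1}{2}\Big)^2. \tag{3}$$

## 3 CAKKT through polynomial equations

**Definition 3.1.** A polynomial $u\in\mathbb R[x]$ is a *CAKKT equation* if there is $U\in\mathbb R[x,z]$, with $z=(z_1,\dots,z_{q+n})$, such that

$$U(x,0)=0\qquad\text{and}\qquad u(x)=U\big(x,R_f(x,\lambda)\big)\quad\text{for all }x,\lambda. \tag{4}$$

The CAKKT equations form an ideal $\mathcal J$. We write $\mathcal J_k$ for those $u$ with $\deg u\le k$ that admit such a $U$ with $\deg U\le k$.

Conditions (4) are linear in the coefficients of $u$ and $U$, so $\mathcal J_k$ is an explicitly given linear space.

**Proposition 3.1.** *Every $u\in\mathcal J$ vanishes at every CAKKT point, and hence at every local minimizer.*

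*Proof.* Along the sequences of Definition 2.1,

$$u(\bar x)=\lim_l U\big(x^l,R_f(x^l,\lambda^l)\big)=U(\bar x,0)=0.\qquad\square$$

In the KKT ideal of [6], the residuals may be multiplied by arbitrary polynomials in $\lambda$. The limit above then breaks down when $\lambda^l$ is unbounded, which is why that construction needs a KKT minimizer.

If $U$ is linear in $z$, say $U=(s(x),d(x))^Tz$, then

$$U(x,R_f)=\nabla f^Td+\sum_i\lambda_i\,(s_ic_i+\nabla c_i^Td).$$

So the CAKKT equations of this kind are exactly the derivatives $\nabla f^Td$ along polynomial selections $(s(x),d(x))\in\mathbb L^+(x)$.

**Example 3.1.** Let $f=(x_2-2)^2/2$ and $h=(x_1,x_1x_2)$. The selection $s=(0,-1)$, $d=(0,x_2)$ gives $x_2(x_2-2)\in\mathcal J$. This is the computation by which all but two feasible points are discarded in [2, Example 2.2]. Definition 3.1 is its general form.

**Remark 1.** The Jacobian relaxation [21] uses the maximal minors of $[\nabla f,\nabla c_I]$ multiplied by $\prod_{i\notin I}c_i$, for suitable index sets $I$. Such a minor equals $\nabla f^Td_0$ for a polynomial vector $d_0$ orthogonal to $\nabla c_i$, $i\in I$. If $d=d_0\prod_{i\notin I}c_i$, then $c_i$ divides $\nabla c_i^Td$ for every $i$. Hence all these equations belong to $\mathcal J$.

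One finite list of formulas generates $\mathcal J$ for all objectives.

**Proposition 3.2.** *There are $\Theta_1,\dots,\Theta_N\in\mathbb R[x,\xi]$, depending only on $c$, such that for every polynomial $f$ the ideal $\mathcal J$ is generated by the polynomials $\Theta_i(x,\nabla f(x))$.*

*Proof.* Let $\mathcal I$ be the ideal of all $P\in\mathbb R[x,\pi,\xi]$ that vanish identically under the substitution $\pi_i=\lambda_ic_i(x)$, $\xi=\nabla c(x)\lambda$. We claim that $\mathcal J=\{P(x,0,-\nabla f)\mid P\in\mathcal I\}$.

If (4) holds, then $P=u(x)-U(x,\pi,\xi+\nabla f)$ belongs to $\mathcal I$, and $P(x,0,-\nabla f)=u$. Conversely, if $P\in\mathcal I$, then (4) holds with $u=P(x,0,-\nabla f)$ and $U(x,\pi,r)=u-P(x,\pi,r-\nabla f)$.

Now take generators $P_1,\dots,P_N$ of $\mathcal I$ and put $\Theta_i(x,\xi)=P_i(x,0,-\xi)$. □

## 4 The new relaxations

The first hierarchy is

$$\gamma_k:=\sup\{\gamma\mid f-\gamma\in\mathcal T_k+\mathcal J_k\}. \tag{R1}$$

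The other two use a regularized objective. Let $\omega$ be the least positive even integer greater than $\deg f$, and put

$$\theta(x):=\frac1\omega\sum_{i=1}^nx_i^\omega,\qquad\delta:=\omega+\sum_{i=1}^q\deg c_i,\qquad D:=\delta^n. \tag{5}$$

For formal parameters $\varepsilon=(\varepsilon_0,\varepsilon')$, with $\varepsilon'=(\varepsilon_1,\dots,\varepsilon_n)$, define

$$f_\varepsilon(x):=f(x)+\varepsilon_0\theta(x)-\sum_{i=1}^n\varepsilon_ix_i .$$

We allow negative powers of the $\varepsilon_i$, and write $\mathbb R[x,\varepsilon^{\pm}]$ for the resulting ring. The degree of a monomial is the sum of the absolute values of its exponents.

Order $\mathbb Z^{n+1}$ by declaring $\nu\succ\nu'$ if the last nonzero entry of $\nu-\nu'$ is positive. An element of $\mathbb R[x,\varepsilon^\pm]$ is *small* if it contains only powers $\varepsilon^\nu$ with $\nu\succ0$. The name refers to the sequence

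$$\varepsilon(l):=\big(e^{-l},e^{-l^2},\dots,e^{-l^{n+1}}\big),$$

along which $\varepsilon(l)^\nu\to0$ for every $\nu\succ0$.

We need three more sets.

- $\mathcal J^\varepsilon_k$ consists of the $W\in\mathbb R[x,\varepsilon^\pm]$ of degree at most $k$ such that $W=U(x,\varepsilon,R_{f_\varepsilon}(x,\lambda))$ identically. Here $U\in\mathbb R[x,\varepsilon^\pm,z]$ has degree at most $k$ and satisfies $U(x,\varepsilon,0)=0$.
- $\widehat{\mathcal J}_k$ consists of the $u\in\mathbb R[x]_k$ such that $u+V\in\mathcal J_k^\varepsilon$ for some small $V$.
- $\mathcal T_k^\varepsilon$ is defined as $\mathcal T_k$, with $w,\tau\in\mathbb R[x,\varepsilon^\pm]$.

The second and third hierarchies are

$$\widehat\gamma_k:=\sup\{\gamma\mid f-\gamma\in\mathcal Q_k+\widehat{\mathcal J}_k\}, \tag{R2}$$

$$\widetilde\gamma_k:=\sup\{\gamma\mid(1+\alpha)f-\gamma-\beta\in\mathcal T_k^\varepsilon+\mathcal J_k^\varepsilon\}. \tag{R3}$$

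In (R3), $\alpha$ and $\beta$ range over the small elements of $\mathbb R[\varepsilon^\pm]$ of degree at most $k$.

For $k\ge\deg f$, the dual of (R2) minimizes $\Lambda(f)$ over the linear functionals $\Lambda$ on $\mathbb R[x]_k$ such that

$$\Lambda(1)=1,\qquad\Lambda\ge0\ \text{ on }\mathcal Q_k,\qquad\Lambda=0\ \text{ on }\widehat{\mathcal J}_k. \tag{6}$$

**Remark 2.** Each relaxation is a single SDP over $\mathbb R$, obtained by comparing coefficients. No numerical value is ever assigned to $\varepsilon$. The SDP data are polynomial expressions in the coefficients of $f$, $h$ and $g$, and are the same expressions for all problems with given degrees and dimensions. When $k$ and the degrees are fixed, the size is polynomial in $n$ and $q$. All three sequences of values are nondecreasing in $k$.

### 4.1 Validity of the bounds

**Lemma 4.1.** *Suppose that $\Omega\ne\emptyset$. Then $f_{\varepsilon(l)}$ has a global minimizer $x^l$ on $\Omega$, and:*

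*(a) $W(x^l,\varepsilon(l))=0$ for all $k$ and all $W\in\mathcal J^\varepsilon_k$;*

*(b) $f(x^l)\to f^*$;*

*(c) if* (NLP) *has a global minimizer, then $\{x^l\}$ is bounded.*

*Proof.* The minimizer exists because $\omega>\deg f$ makes $f_{\varepsilon(l)}$ coercive. Item (a) is Proposition 3.1 for the objective $f_{\varepsilon(l)}$.

Write $f_{\varepsilon(l)}=f+e^{-l}\theta_l$, where $\theta_l(x)=\theta(x)-(a^l)^Tx$ and $a^l=e^l\varepsilon'(l)\to0$. The functions $\theta_l$ are bounded below and coercive, uniformly in $l$. For each $x\in\Omega$,

$$f(x^l)+e^{-l}\theta_l(x^l)\le f(x)+e^{-l}\theta_l(x).$$

Hence $\limsup f(x^l)\le f(x)$, which gives (b). If $x$ is a global minimizer, the same inequality gives $\theta_l(x^l)\le\theta_l(x)$, and (c) follows. □

**Theorem 4.2.** *We always have $\widetilde\gamma_k\le f^*$. If* (NLP) *has a global minimizer, then some global minimizer is a common zero of all the spaces $\widehat{\mathcal J}_k$, and $\gamma_k\le f^*$ and $\widehat\gamma_k\le f^*$ for all $k$.*

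*Proof.* We may assume $\Omega\neq\emptyset$. Evaluating a feasible solution of (R3) at $(x^l,\varepsilon(l))$ gives

$$(1+o(1))f(x^l)-\gamma-o(1)\ge0.$$

By Lemma 4.1(b), $\gamma\le f^*$. In particular, (R3) is infeasible when $f^*=-\infty$.

Now suppose that the minimum is attained. By Lemma 4.1, a subsequence of $\{x^l\}$ converges to a global minimizer $\hat x$. Let $u\in\widehat{\mathcal J}_k$, with $u+V\in\mathcal J_k^\varepsilon$ and $V$ small. Then

$$u(x^l)=-V(x^l,\varepsilon(l))\to0,$$

so $u(\hat x)=0$. The elements of $\mathcal J$ also vanish at $\hat x$. Evaluating feasible solutions of (R1) and (R2) at $\hat x$ proves the two bounds. □

**Remark 3.** The bound (R1) can be invalid without attainment. For $f=x_1^2$ and $h=x_1x_2-1$, the selection $s=0$, $d=(x_1,-x_2)$ gives $x_1^2\in\mathcal J$. Thus $\gamma_k=+\infty$ for large $k$, although $f^*=0$. This is the reason for (R3).

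## 5 Exactness of the relaxations

### 5.1 Technical results

We must show that there are enough CAKKT equations. We use two standard facts from commutative algebra.

- Let $A$ be a Noetherian local domain that is not a field, and let $\mathbb K$ be a finitely generated extension of its fraction field. Then $A$ is dominated by a discrete valuation ring with fraction field $\mathbb K$ [30, Tag 00PH].
- A complete discrete valuation ring that contains a field $\kappa_0$ of characteristic zero is a power series ring $\kappa[[t]]$ over a field $\kappa\supset\kappa_0$ [20, §28].

**Lemma 5.1.** *Let $\mathbb K$ be a finitely generated field extension of $\mathbb R$. Let $A\subset\mathbb K$ be a finitely generated $\mathbb R$-algebra, and let $\mathfrak p\ne0$ be a prime ideal of $A$. Suppose that the classes of $w_1,\dots,w_N\in A$ in $A/\mathfrak p$ are algebraically independent over $\mathbb R$. Then some extension field of $\mathbb K$ carries a valuation $\operatorname{ord}$ and commuting $\mathbb R$-linear derivations $\partial_1,\dots,\partial_N$ such that:*

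*(a) $\operatorname{ord}\ge0$ on $A$ and $\operatorname{ord}>0$ on $\mathfrak p$;*

*(b) $\partial_iw_i=1$, and $\partial_iw_j=0$ for $j\ne i$;*

*(c) $\operatorname{ord}(\partial_ia)\ge\operatorname{ord}(a)$ for all $a$ and $i$.*

*Proof.* The local ring $A_{\mathfrak p}$ contains the field $\mathbb R(w_1,\dots,w_N)$. Take a discrete valuation ring of $\mathbb K$ that dominates $A_\mathfrak p$, and complete it. This embeds $\mathbb K$ in a field of Laurent series $\kappa((t))$ with $\kappa\supset\mathbb R(w_1,\dots,w_N)$. The order in $t$ satisfies (a).

Extend $w_1,\dots,w_N$ to a transcendence basis of $\kappa$ over $\mathbb R$. The partial derivatives with respect to the $w_i$ extend uniquely to $\kappa$. They commute, because their commutators are derivations that vanish on the basis. Let them act on $\kappa((t))$ coefficient by coefficient. Then (b) and (c) hold. □

Complementarity enters the proofs through one consequence of (c). Suppose that $\mathbb K$ contains the indeterminates $x$ and $\lambda$, and that every $\pi_i:=\lambda_ic_i(x)$ lies in $\mathfrak p$. If $\partial$ is one of the derivations, then $\operatorname{ord}(\partial c_i/c_i)\ge0$. Therefore

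$$(\nabla c\,\lambda)^T\partial x=\sum_{i=1}^q\pi_i\,\frac{\partial c_i}{c_i}\quad\text{has positive order,} \tag{7}$$

even though $\lambda$ and $x$ may have negative order.

**Lemma 5.2.** *There is a nonzero univariate polynomial $E$ such that $E(f)\in\mathcal J$.*

*Proof.* This is clear if $f$ is constant. Otherwise, let $A\subset\mathbb K=\mathbb R(x,\lambda)$ be the algebra generated by $x$ and the components of $R_f$. Let $\mathfrak a$ be the ideal of $A$ generated by those components. Then $\mathfrak a\neq0$, and $\mathcal J=\mathfrak a\cap\mathbb R[x]$ by Definition 3.1.

If the lemma fails, $\mathfrak a$ misses the multiplicative set $\{E(f)\mid E\ne0\}$. Hence some prime $\mathfrak p\supset\mathfrak a$ also misses it. Apply Lemma 5.1 with $w_1=f$ and $\partial=\partial_1$. The chain rule gives

$$1=\partial f=(\nabla_x\mathcal L)^T\partial x-(\nabla c\,\lambda)^T\partial x.$$

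The first term on the right has positive order, because the components of $\nabla_x\mathcal L$ lie in $\mathfrak p$ and those of $x$ lie in $A$. The second has positive order by (7). This contradicts $\operatorname{ord}1=0$. □

The next lemma is the main step. Its conclusion is a nonzero equation in a single coordinate, with a degree bound.

**Lemma 5.3.** *For each $j\in\{1,\dots,n\}$, the space $\mathcal J_D^\varepsilon$ contains a nonzero polynomial $\chi_j\in\mathbb R[\varepsilon,x_j]$.*

*Proof.* We work in $\mathbb K=\mathbb R(\varepsilon_0,x,\lambda)$. Put

$$\pi_i=\lambda_ic_i(x),\qquad y=\nabla f+\varepsilon_0\nabla\theta+\nabla c\,\lambda,\qquad C=\prod_{i=1}^qc_i .$$

Where $C(x)\neq0$ we may use $(\varepsilon_0,\pi,x)$ as coordinates. In these coordinates,

$$y=\nabla f(x)+\varepsilon_0\nabla\theta(x)+\sum_{i=1}^q\pi_i\frac{\nabla c_i(x)}{c_i(x)}. \tag{8}$$

*Step 1: a relation.* At $\pi=0$, the Jacobian of (8) with respect to $x$ is $\nabla^2f+\varepsilon_0\nabla^2\theta$. It is nonsingular if $x$ has no zero entry and $\varepsilon_0$ is large. So the $n+q+1$ elements $\varepsilon_0,\pi,y$ are algebraically independent, and form a transcendence basis of $\mathbb K$.

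The relations among $\varepsilon_0,\pi,y,x_j$ thus form a prime ideal of height one. It is generated by an irreducible polynomial $P(\varepsilon_0,\pi,y,T)$, where $T$ stands for $x_j$. The complex relations are also generated by $P$ and form a prime ideal, so $P$ is irreducible over $\mathbb C$.

*Step 2: $P(\varepsilon_0,0,y,T)$ is not the zero polynomial.* Suppose that it is, which forces $q\ge1$. Let $A=\mathbb R[\varepsilon_0,\pi,y,x_j]\subset\mathbb K$ and $\mathfrak p=\langle\pi_1,\dots,\pi_q\rangle\subset A$. Then $A/\mathfrak p$ is the polynomial ring in $\varepsilon_0,y,T$. So $\mathfrak p$ is a nonzero prime, and Lemma 5.1 applies to the elements $\varepsilon_0,y_1,\dots,y_n,x_j$.

Let $\partial$ and $\partial'$ be the derivations associated with $y_j$ and $x_j$, respectively. Both annihilate $\varepsilon_0$. For $S=y^Tx-f(x)-\varepsilon_0\theta(x)$ we have

$$\partial S=x^T\partial y+(\nabla c\,\lambda)^T\partial x,$$

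and likewise for $\partial'$. By (7),

$$\partial S=x_j+\eta\qquad\text{and}\qquad\partial'S=\eta',$$

where $\eta$ and $\eta'$ have positive order. Since the derivations commute and $\partial'x_j=1$, we obtain $1=\partial\eta'-\partial'\eta$. The right side has positive order by Lemma 5.1(c), a contradiction.

*Step 3: $\deg P\le D$.* Consider the map $(\varepsilon_0,\pi,x)\mapsto(\varepsilon_0,\pi,y,x_j)$ given by (8) on the complex points with $C(x)\ne0$. Its image is dense in the hypersurface $\{P=0\}$, which has the same dimension as its domain. Its fibers are therefore finite and nonempty over a dense open subset of that hypersurface.

A generic line meets the hypersurface in exactly $\deg P$ points, all in this open subset. We may parametrize the line by its last coordinate, as $(\varepsilon_0(T),\pi(T),y(T),T)$ with affine entries. Its preimage is finite and has at least $\deg P$ points. These points correspond bijectively to the solutions with $C(x)\neq0$ of

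$$C\,\big[\nabla f+\varepsilon_0(x_j)\nabla\theta-y(x_j)\big]+\sum_{i=1}^q\pi_i(x_j)\frac{C}{c_i}\nabla c_i=0 .$$

They are isolated solutions of $n$ polynomial equations of degree at most $\delta$ in $n$ unknowns. By Bézout's inequality [7, Example 12.3.1], $\deg P\le\delta^n=D$.

*Step 4: the equation.* Put $\chi_j=P(\varepsilon_0,0,\varepsilon',x_j)$, which is nonzero by Step 2. For $z=(\pi,r)$ define

$$U(x,\varepsilon,z)=\chi_j-P(\varepsilon_0,\pi,r+\varepsilon',x_j).$$

Both $\chi_j$ and $U$ have degree at most $D$, and $U(x,\varepsilon,0)=0$. Since $R_{f_\varepsilon}=(\pi,y-\varepsilon')$, the relation $P=0$ gives $U(x,\varepsilon,R_{f_\varepsilon})=\chi_j$. □

The last lemma is a form of known results on finite varieties [14, 26]. We prove it with the degrees that we need. Put

$$K:=2n(D-1)+\delta .$$

**Lemma 5.4.** *Let $e_j\in\mathbb R[x_j]$, $j=1,\dots,n$, be nonzero and of degree at most $D$. Let $X$ be the set of their common zeros in $\Omega$. If $u\in\mathbb R[x]_K$ is positive on $X$, then*

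$$u\in\mathcal Q_K+\sum_{j=1}^nv_je_j$$

*for some polynomials $v_j$ with $\deg(v_je_j)\le K$.*

*Proof.* We may assume that no $e_j$ is constant. The algebra $\mathbb R[x]/\langle e,h\rangle$ is a finite product of finite-dimensional local algebras, each with residue field $\mathbb R$ or $\mathbb C$. In such an algebra, a unit whose residue is a square is itself a square. There are three kinds of factor.

- The residue field is $\mathbb C$. Then $-1$ is a square, and $u$ is a sum of two squares by (3).
- The factor corresponds to a point of $X$. Then $u$ is a square.
- The factor corresponds to a real point at which some $g_i$ is positive. Then $g_i=w^2$ for a unit $w$, so $-1=-g_iw^{-2}$. By (3), $u$ is a square plus $-g_i$ times a square.

Combining the factors, we find polynomials such that

$$u\equiv w_0^2+\tilde w_0^2-\sum_ig_iw_i^2+\sum_i\tau_ih_i\pmod{\langle e\rangle}.$$

Replace $\tilde w_0$ and each $w_i$ and $\tau_i$ by its remainder on division by $e_1,\dots,e_n$, which has degree at most $n(D-1)$. The right side now lies in $\mathcal Q_K$. Its difference from $u$ lies in $\langle e\rangle$ and has degree at most $K$. Division by the $e_j$ never raises the total degree, and it leaves no remainder on $\langle e\rangle$. This provides the $v_j$. □

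### 5.2 The main results

**Theorem 5.5.** *If* (NLP) *has a global minimizer, then $\gamma_k=f^*$ for all sufficiently large $k$.*

*Proof.* By Theorem 4.2, it suffices to find one order at which every $\gamma<f^*$ is feasible for (R1). Take a monic $E$ as in Lemma 5.2, and put

$$\mathcal M_k=\mathcal T_k+E(f)\,\mathbb R[x]_k.$$

Each $\mathcal M_k$ is contained in some $\mathcal T_{k'}+\mathcal J_{k'}$.

Write $E=E_1\cdots E_N$, where the $E_i$ are powers of distinct monic irreducible polynomials. Choose univariate $\varphi_i$ congruent to $1$ modulo $E_i$ and to $0$ modulo the other factors. Then $E$ divides both $\varphi_iE_i$ and $1-\sum_i\varphi_i^2$. So it is enough to show that

$$\varphi_i(f)^2(f-\gamma)\in\mathcal M_k\quad\text{for each } i,$$

with $k$ independent of $\gamma<f^*$.

Suppose first that $E_i(T)=(T-v)^\mu$ with $v\ge f^*$. Let $w_\gamma$ be the Taylor polynomial of degree $\mu-1$ of $\sqrt{T-\gamma}$ at $v$. Then $E$ divides $\varphi_i^2(T-\gamma)-(\varphi_iw_\gamma)^2$, and all degrees are bounded independently of $\gamma$. Substituting $T=f$ proves the claim.

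For any other factor, $E_i(f)$ has no zero in $\Omega$. Theorem 2.2 gives $-1\in\mathcal T+\langle E_i(f)\rangle$. Multiplying by $\varphi_i(f)^2$, we obtain $-\varphi_i(f)^2\in\mathcal M_{k_0}$ for some $k_0$. The claim follows from (3) with $u=f-\gamma$. □

This proof uses only multiples of $E(f)$ of bounded degree. Together with Propositions 3.1 and 3.2, it therefore removes the nonsingularity hypothesis from results of the type proved in [21, 23].

**Corollary 5.6.** *For any polynomial constraints there are finitely many polynomials $\Theta_i(x,\xi)$ with the following property. Let $f$ be any polynomial that attains its minimum on $\Omega$. Then adding the constraints $\Theta_i(x,\nabla f(x))=0$ removes no local minimizer, and makes the classical hierarchy based on the cones $\mathcal T_k$ exact at a finite order.*

Regularization gives an order that does not depend on the coefficients.

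**Theorem 5.7.** *Let $k\ge(2n+3)\delta^n$.*

*(a) If* (NLP) *has a global minimizer or is infeasible, then $\widehat\gamma_k=f^*$.*

*(b) If* (NLP) *has a global minimizer, the dual problem* (6) *has optimal value $f^*$, and this value is attained. Every optimal $\Lambda$ coincides on $\mathbb R[x]_K$ with a convex combination of evaluations at global minimizers. Its moment matrices indexed by the monomials of degree at most $r$ and $r+1$, where $r=n(D-1)$, have equal rank.*

*Proof.* Expand the polynomial $\chi_j$ of Lemma 5.3 in powers of $\varepsilon$. Let $\nu$ be the least exponent that occurs, and let $e_j\in\mathbb R[x_j]$ be its coefficient. Then $e_j\neq0$, both $e_j$ and $\varepsilon^\nu$ have degree at most $D$, and $\varepsilon^{-\nu}\chi_j-e_j$ is small.

If $v\in\mathbb R[x]_K$, then $v\,\varepsilon^{-\nu}\chi_j\in\mathcal J^\varepsilon_{2D+K}$. Since $\delta\le D$, we have $2D+K\le(2n+3)D\le k$. Hence $ve_j\in\widehat{\mathcal J}_k$.

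Let $X\subset\Omega$ be the finite set of Lemma 5.4. That lemma now gives

$$u\in\mathbb R[x]_K,\ \ u>0\text{ on }X\quad\Longrightarrow\quad u\in\mathcal Q_k+\widehat{\mathcal J}_k. \tag{9}$$

Taking $u=f-\gamma$ with $\gamma<f^*$ shows that $\widehat\gamma_k\ge f^*$. With Theorem 4.2, this proves (a).

For (b), let $\Lambda$ satisfy (6). By (9) and a limit, $\Lambda(u)\ge0$ whenever $u\in\mathbb R[x]_K$ is nonnegative on $X$. In particular, $\Lambda(u)$ depends only on the restriction of $u$ to $X$. The set $X$ lies in a grid with at most $D$ values per coordinate, so every function on $X$ is interpolated by a polynomial of degree at most $r$. Thus $\Lambda$ is given on $\mathbb R[x]_K$ by a probability measure on $X$.

It follows that $\Lambda(f)\ge f^*$, with equality exactly when all atoms are global minimizers. Equality is attained by evaluation at the minimizer provided by Theorem 4.2. Finally, $2r+2\le K$, and by interpolation the rank of both moment matrices is the number of atoms. □

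The rank condition allows the minimizers to be extracted by linear algebra [9]. No finiteness of the set of minimizers is required.

For $f=0$, the minimum is attained whenever $\Omega\ne\emptyset$. So Theorem 4.2 and (9) give the following.

**Corollary 5.8.** *Take $f=0$, so that $\delta=2+\sum_i\deg c_i$, and let $k=(2n+3)\delta^n$. The system $h(x)=0$, $g(x)\le0$ has no real solution if and only if $-1\in\mathcal Q_k+\widehat{\mathcal J}_k$.*

We now drop the attainment hypothesis.

**Theorem 5.9.** *For every polynomial problem* (NLP)*, $\widetilde\gamma_k=f^*$ for all sufficiently large $k$.*

*Proof.* Theorem 4.2 gives $\widetilde\gamma_k\le f^*$, which settles the case $f^*=-\infty$. If $\Omega=\emptyset$, then $-1\in\mathcal T$ by Theorem 2.2. By (3), every $\gamma$ is then feasible at one fixed order, with $\alpha=\beta=0$. So assume that $f^*$ is finite.

Let $\mathbb F=\mathbb R(\varepsilon)$ and $I=\langle\chi_1,\dots,\chi_n,h\rangle\subset\mathbb F[x]$. By Lemma 5.3, $\mathbb F[x]/I$ is finite-dimensional over $\mathbb F$. Hence $\mathbb F[x]/\sqrt I$ is a finite product of fields.

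In one of these fields, consider the cone of sums of terms $w^2G$, where $G$ is a product of distinct factors $-g_j$. By Artin-Schreier theory, it is either the whole field or the intersection of the positive cones of the orderings that contain it [4, §1.1]. For any such ordering, the class of $x$ is a feasible point of (NLP) over a real closed extension of $\mathbb R$. By the Tarski-Seidenberg principle it satisfies $f(x)\ge f^*$. So $f-f^*$ belongs to the cone in every factor.

By the Chinese remainder theorem, there are a sum $\sigma$ of terms $w^2G$, with $w\in\mathbb F[x]$, and an integer $N\ge2$ such that

$$\zeta:=f-f^*-\sigma\qquad\text{satisfies}\qquad\zeta^N\in I .$$

Let $\gamma<f^*$ and $\eta=f^*-\gamma$. Let $w_\eta$ be the Taylor polynomial of degree $N-1$ of $\sqrt{\eta+T}$ at $0$. Then $\eta+T=w_\eta^2+T^Nv_\eta$ for a real polynomial $v_\eta$ of degree less than $N$. Therefore

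$$f-\gamma=\sigma+w_\eta(\zeta)^2+\zeta^Nv_\eta(\zeta). \tag{10}$$

Fix an expression of $\zeta^N$ in the generators of $I$. On the right of (10), $\gamma$ affects only the real coefficients of $w_\eta$ and $v_\eta$. We can thus choose one common denominator $b\in\mathbb R[\varepsilon]\setminus\{0\}$ and one order $k$ such that

$$b^2(f-\gamma)\in\mathcal T_k^\varepsilon+\mathcal J_k^\varepsilon\qquad\text{for all }\gamma<f^*.$$

Divide $b$ by its term of least exponent, and increase $k$ accordingly. Then $b^2=1+\alpha$ with $\alpha$ small. Taking $\beta=\gamma\alpha$ makes every $\gamma<f^*$ feasible for (R3) at one order. □

It remains to see that complementarity is needed, that is, that no weaker standard condition would serve.

**Example 5.1.** Let $M=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2$ be the Motzkin form. It is nonnegative but is not a sum of squares; see [15]. Consider

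$$\min\ M(x_1,x_2,x_3)+x_4\quad\text{s.t.}\quad c_i:=x_4^2x_i=0\ \ (i=1,2,3),\quad c_4:=x_4^2=0 .$$

Here $\Omega=\{x_4=0\}$, and $f^*=0$ is attained. The constraint gradients vanish on $\Omega$ while $\nabla f$ does not. So there is no KKT point, and the KKT conditions cannot be added.

Every feasible point is a Fritz John point. Every feasible point is also AGP, because the four constraint gradients are independent whenever $x_4\ne0$. Thus any polynomial equation implied by either condition vanishes on all of $\Omega$. A certificate for $f-\gamma$ that used only such equations would, on setting $x_4=0$, express $M-\gamma$ as a sum of squares. Its leading form $M$ would then be a sum of squares too. All these relaxations, including the classical and Jacobian ones, therefore have value $-\infty$ at every order.

In contrast, $\mathbb L^+(x)$ contains the selection

$$s=-\Big(\frac{13}6,\frac{13}6,\frac{13}6,2\Big),\qquad d=\Big(\frac{x_1}6,\frac{x_2}6,\frac{x_3}6,x_4\Big).$$

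Euler's identity gives

$$f=d^T\nabla_x\mathcal L-\frac{13}{6}\sum_{i=1}^3\lambda_ic_i-2\lambda_4c_4 .$$

So $f\in\mathcal J_6$ and $\gamma_6=0$. The hierarchy (R1) is exact at the first order that accommodates $f$.

## 6 Conclusion

For polynomial problems, CAKKT can replace the KKT conditions in exact semidefinite relaxations, and the replacement removes every regularity hypothesis on the constraints. The AGP and Fritz John conditions cannot do this. The auxiliary variables of the linearization in [2], introduced to improve a local method, thus also lead to certificates of global optimality.

The results are theoretical, and we have not tested the relaxations numerically. The order in Theorem 5.7 is far too large for computation, and we do not know whether an exponential order is necessary. For (R3) we have proved neither an explicit order nor the absence of a duality gap. The spaces of CAKKT equations can change abruptly with the data, as $f^*$ itself can, so an implementation may need exact linear algebra and facial reduction [11]. It would be useful to identify degenerate classes, such as complementarity or rank constraints, for which CAKKT equations of low degree already give exactness.

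## References

[1] R. Andreani, J. M. Martínez, and B. F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM Journal on Optimization*, 20(6):3533–3554, 2010.

[2] R. Andreani, A. Ramos, and L. D. Secchin. Improving the global convergence of Inexact Restoration methods for constrained optimization problems. Optimization Online, 2022, revised 2024.

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] J. Briançon, Ph. Maisonobe, and M. Merle. Éventails associés à des fonctions analytiques. *Proceedings of the Steklov Institute of Mathematics*, 238, 2002.

[6] J. Demmel, J. Nie, and V. Powers. Representations of positive polynomials on noncompact semialgebraic sets via KKT ideals. *Journal of Pure and Applied Algebra*, 209:189–200, 2007.

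[7] W. Fulton. *Intersection Theory*. Springer, 2nd edition, 1998.

[8] F. Guo, L. Wang, and G. Zhou. Minimizing rational functions by exact Jacobian SDP relaxation applicable to finite singularities. *Journal of Global Optimization*, 58:261–284, 2014.

[9] D. Henrion and J. B. Lasserre. Detecting global optimality and extracting solutions in GloptiPoly. In *Positive Polynomials in Control*, pages 293–310. Springer, 2005.

[10] D. Henrion, A. Le Franc, and V. Magron. Slow convergence of the moment-SOS hierarchy for an elementary polynomial optimization problem. *SIAM Journal on Applied Algebra and Geometry*, 2025.

[11] D. Drusvyatskiy and H. Wolkowicz. The many faces of degeneracy in conic optimization. *Foundations and Trends in Optimization*, 3(2):77–170, 2017.

[12] M. Kashiwara and T. Kawai. On holonomic systems for $\prod_{l=1}^N(f_l+\sqrt{-1}\,0)^{\lambda_l}$. *Publications of the Research Institute for Mathematical Sciences*, 15:551–575, 1979.

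[13] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11(3):796–817, 2001.

[14] M. Laurent. Semidefinite representations for finite varieties. *Mathematical Programming*, 109:1–26, 2007.

[15] M. Laurent. Sums of squares, moment matrices and optimization over polynomials. In *Emerging Applications of Algebraic Geometry*, pages 157–270. Springer, 2009.

[16] H. Lombardi, D. Perrucci, and M.-F. Roy. An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem. *Memoirs of the American Mathematical Society*, 263, 2020.

[17] N. H. A. Mai. Exact polynomial optimization strengthened with Fritz John conditions. arXiv preprint, 2022.

[18] N. H. A. Mai and V. Magron. Sums of squares representations on singular loci. arXiv preprint, 2023.

[19] J. M. Martínez and B. F. Svaiter. A practical optimality condition without constraint qualifications for nonlinear programming. *Journal of Optimization Theory and Applications*, 118(1):117–133, 2003.

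[20] H. Matsumura. *Commutative Ring Theory*. Cambridge University Press, 1986.

[21] J. Nie. An exact Jacobian SDP relaxation for polynomial optimization. *Mathematical Programming*, 137:225–255, 2013.

[22] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Mathematical Programming*, 146:97–121, 2014.

[23] J. Nie. Tight relaxations for polynomial optimization and Lagrange multiplier expressions. *Mathematical Programming*, 178:1–37, 2019.

[24] J. Nie, J. Demmel, and B. Sturmfels. Minimizing polynomials via sum of squares over the gradient ideal. *Mathematical Programming*, 106:587–606, 2006.

[25] P. A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. *Mathematical Programming*, 96:293–320, 2003.

[26] P. A. Parrilo. An explicit construction of distinguished representations of polynomials nonnegative over finite sets. Technical Report AUT02-02, ETH Zürich, 2002.

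[27] Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy. arXiv:2612.20930, 2026.

[28] F. Rouillier, M.-F. Roy, and M. Safey El Din. Finding at least one point in each connected component of a real algebraic set defined by a single equation. *Journal of Complexity*, 16:716–750, 2000.

[29] C. Scheiderer. Sums of squares of regular functions on real algebraic varieties. *Transactions of the American Mathematical Society*, 352:1039–1069, 2000.

[30] The Stacks Project Authors. *The Stacks Project*. https://stacks.math.columbia.edu.
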